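\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ly}{\mathcal{L}}

\title{\textbf{On convex envelopes and the loss of invexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a Lyapunov function on $\R^n$ is evolved towards its convex envelope. Jongeneel and Schwan asked if Vese's equation, possibly adapted, does this without creating critical points. We show that Vese's equation can create local maxima whenever $n\geq 2$. For $n\geq 3$, every order-preserving semiflow that takes Lipschitz functions of linear growth to their convex envelopes destroys the invexity of some Lyapunov function. No locality or symmetry is assumed. Also for $n\geq 3$, the only degenerate parabolic equations $\partial_t u=H(\nabla u,\nabla^2u)$, with $H$ continuous, that keep all Lipschitz Lyapunov functions invex are transport equations. This follows from a rigidity theorem for order-preserving filters. The theorems on semiflows and on filters only use that sublevel sets remain acyclic, and in that form both fail in the plane.
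\end{abstract}

\section{Introduction}
Since the work of Wilson~\cite{wilson}, Lyapunov functions are known to resemble convex functions topologically. It is then natural to look for a procedure that turns the former into the latter. In this work we show that, from dimension three onwards, such a procedure is at odds with the \textit{comparison principle}.

The question originates in Conley's continuation problem~\cite[p.~83]{conley}. Jongeneel \& Schwan~\cite{JS} showed that a vector field with a convex Lyapunov function can be homotoped to $\dot x=-x$ while the origin stays globally asymptotically stable (GAS). To remove the convexity assumption, they proposed to deform a Lyapunov function $V$ to its convex envelope $\conv V$ along Vese's equation~\cite{vese}
\begin{equation}\label{eq:vese}
\partial_t u=\sqrt{1+|\nabla u|^2}\,\min\{0,\lambda_{\min}(\nabla^2u)\},\qquad u(0,\cdot)=V.
\end{equation}
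This requires $u(t,\cdot)$ to remain regular and \textit{invex}, that is, free of critical points other than global minimizers. They left open if~\eqref{eq:vese}, or an adaptation of it, has this property~\cite[Sec.~V-B]{JS}.

We prove the following, with the terminology made precise below.
\begin{enumerate}[(i)]
\item For every $n\geq 2$ and $t>0$, Equation~\eqref{eq:vese} turns some smooth Lyapunov function into a function with a spurious local maximum at time $t$ (Corollary~\ref{cor:vese}).
\item For $n\geq 3$, an order-preserving semiflow that fixes convex functions and keeps Lyapunov functions invex \textit{does not move any Lyapunov function}. No order-preserving semiflow that keeps them invex converges to the convex envelope (Theorem~\ref{thm:semiflow}). The semiflow may be nonlocal and may depend on $x$ and $u$ in any way.
\item For $n\geq 3$, an order-preserving filter that keeps Lyapunov functions invex acts as a substitution $f\mapsto f\circ\phi$ on all Lipschitz functions without local extrema (Theorem~\ref{thm:filter}). Among the degenerate parabolic equations $\partial_tu=H(\nabla u,\nabla^2u)$ with continuous $H$, this leaves only transport (Corollary~\ref{cor:pde}).
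\end{enumerate}

We first fix the setting. Section~\ref{sec:topo} collects topological tools and treats~\eqref{eq:vese}. Sections~\ref{sec:cvx} and~\ref{sec:smooth} contain the two main theorems, and Section~\ref{sec:plane} shows that their dimension bound is sharp. We conclude in Section~\ref{sec:conclusion}. Three routine verifications are in the Appendix.

\medskip
\noindent\textit{\textbf{Notation:}} The Euclidean norm is $|\cdot|$, the positive part is $(\cdot)_+$ and $1_A$ is the indicator function of $A$. We write $\Sn=\R^n\cup\{\infty\}$ and $E_\rho=\{|x|\geq\rho\}\cup\{\infty\}$. The real-valued Lipschitz functions on $\R^n$ form the set $\Lip$. Those of \textit{linear growth}, meaning $\liminf_{|x|\to\infty}f(x)/|x|>0$, form the set $\X$. The largest convex minorant $\conv f$ of $f\in\X$ is again in $\X$. Homology is singular, with coefficients in $\mathbb{Z}_2$. A nonempty space is \textit{acyclic} when its reduced homology vanishes.

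\subsection{Lyapunov functions and invexity}
Let $\Ly$ be the set of $C^\infty$ functions $V\in\X$ that have exactly one critical point $x^\star$ and satisfy $V(x^\star)=0$. Such a $V$ certifies that $x^\star$ is GAS under $-\nabla V$, and we call it a \textbf{\textit{Lyapunov function}}. Those with $x^\star=0$ form the set $\Ly_0$.

Solutions to equations like~\eqref{eq:vese} are only known \textit{a priori} to be continuous. We therefore call a continuous, radially unbounded function $u$ \textbf{\textit{topologically invex}} ($t$-invex) when $\{u<c\}$ is acyclic for all $c>\min u$. For radially unbounded $C^1$ functions, invexity implies $t$-invexity (Lemma~\ref{lem:tinvex}). Our obstructions concern the weaker notion, so they cannot be avoided by giving up differentiability.

\subsection{Order-preserving evolutions}
A map $T$ between sets of functions is \textit{order-preserving} when $f\leq g$ implies $Tf\leq Tg$. An \textbf{\textit{order-preserving semiflow}} is a family of order-preserving maps $T_t:\X\to\X$, $t\geq 0$, such that
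\begin{enumerate}[(S-i)]
\item $T_0=\mathrm{id}$ and $T_{s+t}=T_s\circ T_t$;
\item $T_tf\to f$ pointwise as $t\downarrow 0$, for each $f\in\X$.
\end{enumerate}
A \textbf{\textit{filter}} is a single map $T:\Lip\to C^0(\R^n;\R)$ such that
\begin{enumerate}[(F-i)]
\item $T$ is order-preserving and $T(f+c)=Tf+c$ for all $c\in\R$;
\item $Tf_j\to Tf$ pointwise if $f_j\to f$ pointwise with bounded Lipschitz constants;
\item for each $\varepsilon>0$ there is a $\mu(\varepsilon)>0$ such that $|Tf-f|\leq\varepsilon$ on $\R^n$ for all $\mu(\varepsilon)$-Lipschitz $f$.
\end{enumerate}
Property~(F-i) makes $T$ nonexpansive for the supremum norm. Gaussian smoothing, Moreau envelopes and Lasry--Lions envelopes are filters. Further examples come from
\begin{equation}\label{eq:pde}
\partial_tu=H(\nabla u,\nabla^2u),
\end{equation}
where $H$ is continuous and nondecreasing in its matrix argument. If $H(0,0)=0$, the time-$t$ maps of~\eqref{eq:pde}, in the viscosity sense, are filters (Section~\ref{app:pde}).

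\subsection{On related work}
The continuation problem has since been approached by other means. Jongeneel~\cite{twist} constructed stability-preserving homotopies of semiflows. Kvalheim~\cite{kvalheim} proved that the spaces of GAS vector fields and of proper Lyapunov functions are path-connected for $n\neq4,5$ and weakly contractible for $n\leq3$. He also showed that path-connectedness for $n=5$ would imply the smooth four-dimensional Poincar\'e conjecture, see also~\cite{morse}. These results do not decide the question above. In particular, our obstruction is present for $n=3$, where those spaces are weakly contractible. Regarding regularity, Carlier \& Galichon~\cite{CG} showed that~\eqref{eq:vese} without the square root preserves $C^{1,1}$ bounds, for superlinear data that agree with their convex envelope outside a ball.

The closest earlier results that we know of concern particular equations. Lifshitz \& Pizer~\cite{LP} observed that Gaussian smoothing creates a maximum when two hills are joined by a thin ridge, and Grayson~\cite{grayson89} showed that a dumbbell becomes singular under mean curvature flow. Section~\ref{sec:topo} uses this ridge mechanism. The search for a three-dimensional analogue of curve shortening among local curvature flows is the subject of~\cite{CS,OST}. Our axioms are in the spirit of~\cite{AGLM}, and the low and high sets of Section~\ref{sec:smooth} are a variant of Matheron's kernel~\cite{matheron}. What is new here are the obstructions for whole classes of operators, local or not.

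\section{Topological perspective on hills and ridges}\label{sec:topo}
Throughout, $n\geq 2$. We begin with the properties of $t$-invexity that we need.

\begin{lemma}[Topological invexity]\label{lem:tinvex}
Let $u$ be continuous and radially unbounded.
\begin{enumerate}[(i)]
\item If $u$ is $C^1$ and invex, then $u$ is $t$-invex.
\item If $u$ is $t$-invex, then $\{u>c\}\cup\{\infty\}$ is acyclic for all $c\geq\min u$.
\item If $u$ is a uniform limit of $t$-invex functions, then $u$ is $t$-invex.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $c>\min u$. A partition of unity gives a smooth vector field $Z$ with $\langle\nabla u,Z\rangle\leq0$ everywhere and $\langle\nabla u,Z\rangle\leq-1$ on $\{u\geq c\}$. Its forward flow preserves $\{u<c\}$ and carries every compact set into it. A cycle in $\{u<c\}$ bounds in $\R^n$, and hence in $\{u<c\}$.

(ii) The acyclic sets $\{u<c+\varepsilon\}$ form a neighbourhood basis of the compact set $\{u\leq c\}$, whose reduced \v{C}ech cohomology therefore vanishes. Apply Alexander duality in $\Sn$.

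(iii) Let $u_j\to u$. A cycle in $\{u<c\}$ lies in $\{u_j<c-\varepsilon\}\subseteq\{u<c\}$ for suitable $\varepsilon>0$ and $j$, and it bounds there.
\end{proof}

Next we need a supply of Lyapunov functions with thin features. Call a compact set $X\subset\Sn$ \textit{cellular} when every neighbourhood of $X$ contains a smoothly embedded closed $n$-ball that has $X$ in its interior. This property is invariant under diffeomorphisms.

\begin{lemma}[Cellular sets]\label{lem:cell}
\begin{enumerate}[(i)]
\item A nonempty compact set $Y\subset\Sn\setminus\{0\}$ with $\lambda Y\subseteq Y$ for all $\lambda\geq1$ is cellular.
\item Let $X$ be cellular and let $C$ be compact and convex in some chart. If $X\cap C$ is a single point $e$, then $Y=X\cup C$ is cellular.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), put $X=\{\infty\}$ and $Z(x)=x$. In (ii), put $Z(x)=\psi(x)(e-x)$ in the chart, where $\psi\geq0$ is smooth, compactly supported, zero on $X$ and positive on $C\setminus\{e\}$. In both cases $Z$ is smooth on $\Sn$, and its forward flow preserves $Y$ and carries $Y$ into any neighbourhood of $X$.

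Given an open set $U\supset Y$, take a ball $D\subset U$ with $X\subset\mathrm{int}(D)$. Multiply $Z$ by a cutoff function that equals $1$ on $Y$ and is supported in $U$. Flowing $D$ backwards for long enough gives the desired ball.
\end{proof}

\begin{lemma}[Insertion of Lyapunov functions]\label{lem:insert}
Let $w:\R^n\to\R_{\geq0}$ be upper semicontinuous, zero near $0$, and of the form $\lambda(|x|-R)$, with $\lambda>0$, outside a compact set. Suppose that the sets
\[
X_0=\mathrm{cl}\{w>0\}\cup\{\infty\},\qquad X_a=\{w\geq a\}\cup\{\infty\}\quad(a>0)
\]
are cellular. Let $g:\R^n\to\R_{\geq0}$ be lower semicontinuous, with $g>w$ on $\R^n\setminus\{0\}$ and $\liminf_{|x|\to\infty}(g-w)>0$. Then there is a $W\in\Ly_0$ with $w\leq W\leq g$.
\end{lemma}
The proof is in Section~\ref{app:insert}. We will also use repeatedly that any point of a connected open set can be moved to any other by a diffeomorphism with compact support in that set.

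\begin{proposition}[Descending filters create maxima]\label{prop:ridge}
Let $n\geq2$ and let $T$ be a filter with $Tf\leq f$ for all $f$. If $TV\neq V$ for some $V\in\Ly_0$, then there are $W\in\Ly_0$ and $a>0=\min TW$ such that $\{TW>a\}$ has a bounded component.
\end{proposition}
\begin{proof}
By (F-iii), $T0=0$, so $0\leq TV\leq V$, and likewise for any element of $\Ly_0$. Pick $\bar x$, $a$ and $c$ with $TV(\bar x)<a<c<V(\bar x)$. The set $O=\{V>c\}$ is connected and contains $\{|x|\geq R_0\}$ for some $R_0>|\bar x|$.

By (F-iii) there is a closed ball $B\subset\{|x|>R_0\}$, with centre $p$ and a large radius $\rho$, such that $P=c(1-|\cdot-p|/\rho)_+$ satisfies $TP(p)>a$. Let $\Gamma$ be the radial ray from the outermost point of $B$ to infinity. Take $R$ such that the sphere $S=\{|x|=R-1\}$ encloses $B$. There is a diffeomorphism $\Psi$, compactly supported in $(O\cap\{|x|<R\})\setminus B$, that sends the point $S\cap\Gamma$ to $\bar x$.

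Let $Q=\lambda(|x|-R)_+$, with $\lambda>0$ so small that $2Q\leq V$. The open set $N=\R^n\setminus(\Psi(S)\cap\{TV\geq a\})$ contains $B\cup\Psi(\Gamma)$. By Lemma~\ref{lem:cell}, we can apply Lemma~\ref{lem:insert} to
\[
w=\max\{Q,\,c1_{B\cup\Psi(\Gamma)}\},\qquad g=\min\{V,\ a/2+\max\{Q,c1_N\}\}.
\]
The resulting $W$ satisfies $TW\leq TV<a$ on $\Psi(S)\cap N$ and $TW\leq W\leq a/2$ on $\Psi(S)\setminus N$. However, $TW(p)\geq TP(p)>a$, and $\Psi(S)$ encloses $p$.
\end{proof}

\begin{corollary}[Vese's equation]\label{cor:vese}
For all $n\geq2$ and $t>0$ there is a $W\in\Ly_0$ such that the solution to~\eqref{eq:vese} starting from $W$ is not $t$-invex at time $t$, and has a local maximum that is not a global minimum.
\end{corollary}
\begin{proof}
The right-hand side of~\eqref{eq:vese} is nonpositive, so solutions are nonincreasing in time. Let $V\in\Ly_0$ be nonconvex. If the time-$t$ map fixed $V$, then $V$ would be a smooth stationary solution and hence convex. Thus, Proposition~\ref{prop:ridge} applies, and Lemma~\ref{lem:tinvex}(ii) excludes $t$-invexity.
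\end{proof}

\section{On convexification}\label{sec:cvx}
The preceding proof used that a wide hill hardly moves. A general semiflow may lower a hill and its ridge at the same rate, in which case nothing breaks, see Example~\ref{ex:plane}. We now show that in dimension three there is no such way out.

\begin{theorem}[Order-preserving convexification]\label{thm:semiflow}
Let $n\geq3$ and let $(T_t)$ be an order-preserving semiflow that satisfies one of the following:
\begin{enumerate}[(a)]
\item $T_tf=f$ for all convex $f\in\X$ and all $t$;
\item $T_tf\to\conv f$ pointwise as $t\to\infty$, for all $f\in\X$.
\end{enumerate}
Then either $T_tV=V$ for all $V\in\Ly_0$ and all $t$, or for every sufficiently small $t>0$ there is a $W\in\Ly_0$ such that $T_tW$ is not $t$-invex. Under (b), the second alternative holds.
\end{theorem}

Both (a) and (b) will be seen to imply that $T=T_t$ satisfies
\begin{equation}\label{eq:between}
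\conv f\leq Tf\leq f\qquad\forall f\in\X.
\end{equation}
The idea is then as follows. A fixed hill survives for a short time, and so must any ridge leading to it. We route the ridge such that, at a lower level $c$, a convex minorant closes it up to a loop. A membrane of height $c$ spanning this loop must then survive too, without loss of height and however thin it is. For $n\geq3$, the membrane can be pushed through any point of $\{V>c\}$.

\begin{proposition}[Membranes freeze level sets]\label{prop:membrane}
Let $n\geq3$, $V\in\Ly_0$ and $c>0$, and put
\[
O=\{V>c\},\qquad \mathcal{U}=\{u\in\X: u\geq\conv V,\ u\geq c\text{ on }O\}.
\]
There are $P\in\X$ and $p\in\R^n$, with $P(p)>0$, such that the following holds. If $T:\X\to\X$ is order-preserving, satisfies~\eqref{eq:between}, maps $\Ly_0$ to $t$-invex functions and has $TP(p)>\frac56P(p)$, then $T\mathcal{U}\subseteq\mathcal{U}$.
\end{proposition}
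\begin{proof}
For each $\delta>0$ we have $V\geq\lambda(|x|-\delta)$ for some $\lambda>0$. Hence, $\conv V>0$ away from $0$. After rescaling values and lengths, we may assume that $c=1$ and
\begin{equation}\label{eq:growth}
\conv V(x)\geq3|x|\qquad\text{for }|x|\geq1.
\end{equation}

\textit{Step 1: the configuration.} Use coordinates $(s,r,y)\in\R\times\R_{>0}\times\R^{n-2}$, where $r=|x|$ and $(s,y)$ are stereographic coordinates of $x/|x|$. Points with $y=0$ are written as $(s,r)$. In these coordinates, define the following sets.
\begin{itemize}
\item The \textit{ridge} $\Gamma$ is the polygonal arc with successive vertices $(3,6)$, $(3,2)$, $(1,2)$, $(0,5)$, $(-1,3)$.
\item The \textit{hill} $B$ is the closed $n$-ball of radius $\frac12$ around $p=(-1,\frac52)$.
\item The \textit{membrane} is $M=\{(s,r'):(s,r)\in\Gamma\text{ for some }r\leq r'\}$.
\item $S$ is the $(n-2)$-sphere that bounds the disc $D=\{s=2,\ (r-2)^2+|y|^2\leq1\}$.
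\end{itemize}
The sphere $S$ misses $\Gamma\cup B$ and meets $M$ only in $m=(2,3)$. The hill meets $M$ only in $(-1,3)$. Put
\[
Q=(|x|-4)_+,\qquad w_0=\max\{Q,\ 1_M,\ 2\cdot1_{\Gamma\cup B}\}.
\]
For $w_0$, the sets $X_a$ of Lemma~\ref{lem:insert} are
\[
E_{4+a}\cup M\cup B\quad(0\leq a\leq1),\qquad E_{4+a}\cup\Gamma\cup B\quad(1<a\leq2),\qquad E_{4+a}\quad(a>2).
\]
They are cellular by Lemma~\ref{lem:cell}. In the first case, $E_{4+a}\cup M$ is invariant under outward dilations. In the second case, $(0,5)\notin E_{4+a}$, so we attach four segments and then $B$, each at a single point.

Let $P=\frac9{10}\max\{Q,2b\}$, where $b$ is Lipschitz, $0\leq b\leq1_B$ and $b(p)=1$. The hypothesis on $T$ now reads $TP(p)>\frac32$.

\textit{Step 2: moving the membrane.} Let $u\in\mathcal U$. By~\eqref{eq:between}, $Tu\geq\conv V$. In view of~\eqref{eq:growth}, it remains to prove that $Tu(\bar x)\geq1$ for $\bar x\in O$ with $|\bar x|<1$.

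Join $\bar x$ to the unit sphere within $O\cap\{r\leq1\}$, continue along the unit sphere to $(2,1)\in S$, and then along $S$ to $m$. Here we use that $S$ is connected, that is, $n\geq3$. This path lies in the open set $(O\cap\{r<4\})\setminus(\Gamma\cup B)$. Hence, there is a diffeomorphism $\Psi$ with compact support in that set and with $\Psi(m)=\bar x$.

Fix $\theta\in(\frac9{10},1)$. Let $N_\varepsilon$ be the open $\varepsilon$-neighbourhood of $\Gamma\cup B$ in the coordinates above, and let $M_\varepsilon$ be the open Euclidean $\varepsilon$-neighbourhood of $\Psi(M)$. Take $\varepsilon<\frac1{10}$ so small that $N_\varepsilon$ misses $S$ and the support of $\Psi$. Put
\[
w=\theta\,w_0\circ\Psi^{-1},\qquad g=\min\bigl\{u,\ \varepsilon+\max\{Q,\ 1_{M_\varepsilon},\ 2\cdot1_{N_\varepsilon}\}\bigr\}.
\]
We have $w<u$ away from $0$. This follows from $\theta<1\leq u$ on $\Psi(M)\subset O$, from~\eqref{eq:growth} and from the positivity of $\conv V$. Lemma~\ref{lem:insert} now gives a $W\in\Ly_0$ with $P\leq w\leq W\leq g$. By~\eqref{eq:between} and order preservation,
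\begin{equation}\label{eq:TW}
\theta Q\leq TW\leq g,\qquad TW(p)>\tfrac32.
\end{equation}

\textit{Step 3: the ridge survives.} By Lemma~\ref{lem:tinvex}(ii) there is a path from $p$ to $\infty$ in $\{TW>\frac32\}\cup\{\infty\}$. Stop it when it first reaches $r=\frac{21}4$. As $g<\frac32$ on $\{r\leq\frac{21}4\}\setminus N_\varepsilon$, the stopped path lies in $N_\varepsilon$.

The path starts at $s=-1$, and it ends near the first segment of $\Gamma$, where $s>2$. It therefore passes through $N_\varepsilon\cap\{s=0\}$, on which $r>5-4\varepsilon$. Keep the part after such a passage and close it up within the connected set $\{r>5-4\varepsilon\}$. By~\eqref{eq:TW}, the resulting loop $\gamma$ lies in
\[
A=\{TW>\theta(1-4\varepsilon)\}\cup\{\infty\}.
\]
Since $N_\varepsilon\cap\{s=2\}\subset D$ and the closing path misses $D$, the intersection number of $\gamma$ with $D$ is odd. Thus, $\gamma$ does not bound in $\Sn\setminus S$. As $\Psi$ fixes $\gamma$, it does not bound in $\Sn\setminus\Psi(S)$ either.

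\textit{Step 4: the membrane survives.} By Lemma~\ref{lem:tinvex}(ii), $\gamma$ bounds in $A$. Hence, $A$ contains a point $x_\varepsilon\in\Psi(S)$. On $\Psi(S)\setminus M_\varepsilon$ we have $g\leq\varepsilon$, so $x_\varepsilon\in M_\varepsilon$. Since $\Psi(S)\cap\Psi(M)=\{\bar x\}$, it follows that $x_\varepsilon\to\bar x$ as $\varepsilon\to0$. Finally, $u\geq W$ gives
\[
Tu(x_\varepsilon)\geq TW(x_\varepsilon)>\theta(1-4\varepsilon).
\]
Let $\varepsilon\to0$ and then $\theta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semiflow}]
We first derive~\eqref{eq:between}. Given $f\in\X$ and $\bar x\in\R^n$, take a cone $K=f(\bar x)+k|\cdot-\bar x|\geq f$. Under (a), $\conv f=T_t\conv f\leq T_tf\leq T_tK=K$, and we evaluate at $\bar x$. Under (b),
\[
\conv(T_tf)=\lim_{s\to\infty}T_{s+t}f=\conv f,
\]
which gives the lower bound. The same identity for $K$ shows that $T_tK\geq K$ and that both functions have the same minimum. This minimum can only be attained at $\bar x$, so $T_tf(\bar x)\leq T_tK(\bar x)=f(\bar x)$. In particular, $T_tf$ is nonincreasing in $t$.

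Now suppose that the first alternative fails. Then $T_{t_1}V(\bar x)<c<V(\bar x)$ for some $V\in\Ly_0$, $t_1$, $\bar x$ and $c>0$. Take $P$ and $p$ from Proposition~\ref{prop:membrane}. By (S-ii), $T_tP(p)>\frac56P(p)$ for all sufficiently small $t>0$. If one such $T_t$ mapped $\Ly_0$ to $t$-invex functions, then $V\in\mathcal U$ would give $T_{jt}V\in\mathcal U$ for all $j\in\mathbb N$. For $jt\geq t_1$ this contradicts $T_{jt}V(\bar x)\leq T_{t_1}V(\bar x)<c$.

Under (b), the first alternative fails because $\Ly_0$ contains nonconvex functions.
\end{proof}

\begin{remark}[Homotopies that are not semiflows]\label{rem:homotopy}
Let $n\geq3$ and consider order-preserving maps $T_t:\X\to\X$ that satisfy (S-ii) and~\eqref{eq:between} and send $\Ly_0$ to $t$-invex functions. For $V\in\Ly_0$ and $x\neq0$, Proposition~\ref{prop:membrane} with $c=V(x)$ shows, by continuity, that $T_tV(x)=V(x)$ for all small $t$. Hence, the straight-line homotopy $(1-t)V+t\conv V$ does not preserve $t$-invexity for all $V\in\Ly_0$ either.
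\end{remark}

\section{On smoothing}\label{sec:smooth}
For continuation purposes any convex end point would do, so one might give up on the convex envelope and on~\eqref{eq:between}. For filters we can say what remains.

\begin{theorem}[Rigidity of filters]\label{thm:filter}
Let $n\geq3$ and let $T$ be a filter such that $TV$ is $t$-invex for all $V\in\Ly$. Then there is a continuous map $\phi:\R^n\to\R^n$ such that, for all $f\in\Lip$, $x\in\R^n$ and $c\in\R$,
\begin{enumerate}[(i)]
\item $Tf(x)\geq c$ if $\phi(x)$ lies in an unbounded component of $\{f>c\}$;
\item $Tf(x)\leq c$ if $\phi(x)$ lies in an unbounded component of $\{f<c\}$.
\end{enumerate}
In particular, $Tf=f\circ\phi$ for every $f\in\Lip$ without local extrema, and $TV\geq V\circ\phi$ for every $V\in\Ly$.
\end{theorem}

\subsection{Low and high lines}
Fix $x_0\in\R^n$ and write $\Phi(f)=Tf(x_0)$. A set $\Gamma\subset\R^n$ is \textit{low} when $\Phi(f)\leq\sup_\Gamma f$ for all $f\in\Lip$, and \textit{high} when $\Phi(f)\geq\inf_\Gamma f$ for all $f\in\Lip$. We find such sets by a covering argument of Knaster--Kuratowski--Mazurkiewicz type.

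\begin{lemma}[Lines]\label{lem:lines}
Let $T$ be as in Theorem~\ref{thm:filter}. In every direction there is a low line and a high line.
\end{lemma}
\begin{proof}
Use orthonormal coordinates $x=(s,y)\in\R\times\R^{n-1}$, centred at $x_0$, such that the lines in question are $\ell_y=\R\times\{y\}$. Put $R=1/\mu(\frac12)$ and $\Delta=[-R-2,R+2]^{n-1}$. Suppose that no $\ell_y$ with $y\in\Delta$ is low, respectively high. We treat both cases at once, with upper signs for the low case and lower signs for the high case.

\textit{Step 1: witnesses.} For each $y\in\Delta$ there is an $f$ with $\sup_{\ell_y}f<0<\pm\Phi(\pm f)$. By (F-i) and (F-ii), the last inequality persists if we replace $f$ by $(\min\{f,L-|x|\})_+$ with $L$ large. The new function vanishes on a tube around $\ell_y$. By compactness of $\Delta$, we obtain a finite set $\mathcal F\subset\Lip$ and constants $\delta,\varepsilon\in(0,\frac12)$, $h\geq1$ and $L\geq R$ such that:
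\begin{itemize}
\item each $f\in\mathcal F$ satisfies $0\leq f\leq h$, vanishes for $|x|\geq L$, and has $\pm\Phi(\pm f)>\varepsilon$;
\item for each $y\in\Delta$, some $f\in\mathcal F$ vanishes within distance $\delta$ of $\ell_y$.
\end{itemize}

\textit{Step 2: nested tubes.} Put $R'=h/\mu(\varepsilon/2)$, $L'=L+1+2R'$, $p_1=(-L-1-R',0)$ and $p_2=-p_1$. Triangulate $\Delta$ with mesh at most $4^{-n}\delta$. For a simplex $\sigma$ with barycentre $b_\sigma$, define
\[
r_\sigma=4^{\dim\sigma-n}\delta,\qquad \theta_\sigma(s,y)=\kappa(s)\,\chi\!\left(\frac{|y-b_\sigma|}{r_\sigma\,\rho(s)}\right),
\]
where the smooth functions $\chi$, $\kappa$ and $\rho$ are as follows.
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $[0,\frac12]$ and equals $0$ on $[1,\infty)$.
\item $\kappa$ is nondecreasing, equals $0$ for $s\leq-L'-1$ and equals $1$ for $s\geq-L'$.
\item $\rho\geq1$ equals $1$ for $|s|\leq L$. For $|s|\geq L+1$ it is a constant, so large that every $\theta_\sigma$ equals $1$ within distance $R'$ of $p_1$ and $p_2$.
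\end{itemize}
If $\tau$ is a proper face of $\sigma$, then $|b_\tau-b_\sigma|\leq r_\tau\leq r_\sigma/4$, and therefore $\theta_\tau\leq\theta_\sigma$.

Let $\Sigma$ be the boundary of the box $[-K,0]\times[-K,K]^{n-1}$ and let $D_\sigma=\{0\}\times\{y:\mathrm{dist}(y,\sigma)<R+1\}$. For large $K$, the sphere $\Sigma$ separates $p_1$ from $p_2$, each $\mathrm{cl}(D_\sigma)$ lies in the interior of the face $\{s=0\}$, and $\theta_\sigma$ vanishes within distance $R$ of $\Sigma\setminus D_\sigma$.

Finally, let $q=\beta(|s|)+\beta(|y|)$, where $\beta$ is smooth, nondecreasing, zero on $[0,K']$ and eventually affine with positive slope. Take its slope so small that $q$ is $\min\{\mu(\frac12),\mu(\varepsilon/2)\}$-Lipschitz. Take $K'$ so large that $q$ vanishes within distance $R+R'$ of $\Sigma\cup\{p_1,p_2\}$ and, using (F-ii), that $\pm\Phi(q\pm f)>\varepsilon$ for all $f\in\mathcal F$. Define
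\begin{equation}\label{eq:tubes}
u_\sigma=q\pm h(1-\theta_\sigma),\qquad A_\sigma=\{\pm Tu_\sigma<\varepsilon\},
\end{equation}
and add $\infty$ to $A_\sigma$ in the high case.

\textit{Step 3: properties of the sets $A_\sigma$.} By order preservation, $A_\tau\subseteq A_\sigma$ whenever $\tau\subseteq\sigma$. Moreover, the following hold.
\begin{enumerate}[(a)]
\item $p_1,p_2\in A_\sigma$. We have $|u_\sigma(x)|\leq\mu(\varepsilon/2)|x-p_i|$ for all $x$, so $|Tu_\sigma(p_i)|\leq\varepsilon/2$ by (F-iii).
\item $A_\sigma\cap\Sigma\subseteq D_\sigma$. For $\bar x\in\Sigma\setminus D_\sigma$ we have $\pm u_\sigma(x)\geq1-|x-\bar x|/R$ for all $x$, so $\pm Tu_\sigma(\bar x)\geq\frac12$ by (F-iii).
\item $x_0\notin A_\sigma$. The witness $f$ for $y=b_\sigma$ satisfies $f\leq h(1-\theta_\sigma)$, so $\pm\Phi(u_\sigma)\geq\pm\Phi(q\pm f)>\varepsilon$.
\item $A_\sigma$ is acyclic. Up to constants, $u_\sigma$ is a uniform limit of elements of $\Ly$ (Section~\ref{app:tubes}). Hence, $Tu_\sigma$ is $t$-invex by (F-i) and Lemma~\ref{lem:tinvex}(iii). By (a) and (b), $A_\sigma$ is nonempty and does not contain $\R^n$, so the definition, respectively Lemma~\ref{lem:tinvex}(ii), applies.
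\end{enumerate}

\textit{Step 4: contradiction.} Identify $\Sn$ with the suspension of $\Sigma$ with poles $p_1$ and $p_2$, and view $\Delta$ as a subset of the face $\{s=0\}$. The suspension $S\Delta$ is an $n$-ball whose cells are the two poles and the suspended simplices $S\sigma$. Let
\[
C_\sigma=(\Sn\setminus\Sigma)\cup D_\sigma.
\]
This is the complement of an embedded closed disc, so it is acyclic. It increases with $\sigma$ and contains both $A_\sigma$ and $S\sigma$.

We now use acyclic carriers~\cite[\S13]{munkres}. By (a), (d) and induction on the dimension, there is a chain map $\alpha$ on the cellular chains of $S\Delta$ that fixes the poles and sends $S\sigma$ to a singular chain in $A_\sigma$. By the same induction, $\alpha$ is chain homotopic to the inclusion through chains in the sets $C_\sigma$.

Pick $x_1\in\Sigma$ outside the face $\{s=0\}$ and put $\Omega=\Sn\setminus\{x_0,x_1\}$. For $\sigma\subset\partial\Delta$ we have $C_\sigma\subset\Omega$, so $\alpha(\partial S\Delta)$ is homologous to $\partial S\Delta$ in $\Omega$. This class is nonzero, since the ball $S\Delta$ contains $x_0$ in its interior and misses $x_1$. However, $\alpha(\partial S\Delta)$ is the boundary of $\alpha(S\Delta)$, which lies in $\Omega$ by (b) and (c).
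\end{proof}

\subsection{From lines to a point}
\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Call the image of a line under a compactly supported diffeomorphism a \textit{curve}. Its direction is that of the line. Testing with $f=\mathrm{dist}(\cdot,\Gamma)$ shows that a low set $\Gamma$ has distance zero to every high set. Therefore, a low curve and a high curve with different directions intersect.

Fix a low line and a high line in each direction. Consider two of the high lines, with directions $v\neq v'$. The low line in a third direction in $\mathrm{span}\{v,v'\}$ meets both. The two are thus coplanar, and they intersect. So the chosen high lines intersect pairwise. Let two of them meet in $z$ and span the plane $\Pi$. Any other one that is not parallel to $\Pi$ meets $\Pi$ at most once, and hence passes through $z$.

Consequently, almost every line through $z$ is high, and a low curve meets almost every line through $z$. As $n\geq3$, the lines through $z$ that meet a smooth curve avoiding $z$ form a null set. Hence, every low curve passes through $z$. In particular all lines through $z$ are low, and by the same argument every high curve passes through $z$.

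Now let $\Psi$ be a compactly supported diffeomorphism. The map $f\mapsto T(f\circ\Psi^{-1})$ satisfies the same hypotheses as $T$. By Lemma~\ref{lem:lines}, among the curves $\Psi(\ell)$ with $\ell$ in a given direction, one is low and one is high. Exactly one of these curves passes through $z$. We conclude that \textit{every curve through $z$ is both low and high}. Put $\phi(x_0)=z$.

Suppose that $z$ lies in an unbounded component of $\{f>c\}$, and let $f_L=\max\{f,|x|-L\}$. The component $U$ of $\{f_L>c\}$ containing $z$ contains the exterior of a ball, and thus a line. A diffeomorphism with compact support in $U$ turns this line into a curve in $U$ through $z$. Hence, $\Phi(f_L)\geq c$, and (i) follows from (F-ii) as $L\to\infty$. Item (ii) is symmetric.

A bounded component of $\{f>c\}$ or $\{f<c\}$ contains a local extremum, and the superlevel sets of $V\in\Ly$ are connected and unbounded. This gives the last two claims. At last, the components of $\phi$ are the images under $T$ of the coordinate functions, so $\phi$ is continuous.
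\end{proof}

\begin{example}[Standard smoothing operators]
If $T$ commutes with translations, then $\phi$ is a translation. Such a filter cannot remove the kink of $x\mapsto2x_1+|x_1|$. Gaussian smoothing, Moreau envelopes and Lasry--Lions envelopes all remove it. Thus, for $n\geq3$, each of them destroys the $t$-invexity of some element of $\Ly_0$.
\end{example}

\begin{corollary}[Parabolic equations]\label{cor:pde}
Let $n\geq3$, let $H$ be continuous and nondecreasing in its matrix argument, and let $T_t$ be the time-$t$ map of~\eqref{eq:pde} on $\Lip$. Then either $H(p,X)=a+\langle b,p\rangle$ for some $a\in\R$ and $b\in\R^n$, or for every sufficiently small $t>0$ there is a $W\in\Ly_0$ such that $T_tW$ is not $t$-invex.
\end{corollary}
\begin{proof}
Subtracting $tH(0,0)$ from $u$, we may assume that $H(0,0)=0$. Suppose that $T_{t_j}$ maps $\Ly_0$ to $t$-invex functions for a sequence $t_j\downarrow0$. By translation invariance the same holds for $\Ly$, so Theorem~\ref{thm:filter} applies to each $T_{t_j}$. The coordinate function $x_i$ evolves to $x_i+tb_i$, where $b_i=H(e_i,0)$. Therefore,
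\[
T_tf=f(\cdot+tb)
\]
for $t=t_j$ and all $f\in\Lip$ without local extrema. Iterating, this holds for all multiples of the $t_j$, and by continuity for all $t\geq0$.

Given $p\neq0$ and a symmetric matrix $X$, take $f(x)=\langle p,x\rangle+\frac12\chi(|x|/\eta)\langle Xx,x\rangle$, with $\chi$ as above. For small $\eta>0$ this function has no critical points. Then $f(x+tb)$ is a smooth solution to~\eqref{eq:pde}, which gives $H(p,X)=\langle b,p\rangle$. The case $p=0$ follows by continuity.
\end{proof}
Conversely, $H(p,X)=a+\langle b,p\rangle$ merely translates graphs, so it does preserve invexity.

\section{On the plane}\label{sec:plane}
Neither Theorem~\ref{thm:semiflow} nor Theorem~\ref{thm:filter} extends to $n=2$.

\begin{example}[A planar convexifying semiflow]\label{ex:plane}
For $f\in\X$, define
\[
T_tf(x)=\inf_\gamma\max\Bigl\{f(\gamma(0)),\ \max_\gamma f-t,\ \max_\gamma\conv f\Bigr\},
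\]
where $\gamma$ ranges over all paths ending at $x$. This is a morphological reconstruction in the sense of~\cite{vincent}. The map $T_t$ is order-preserving and satisfies $\max\{f-t,\conv f\}\leq T_tf\leq f$. Appending segments to paths shows that $T_tf\in\X$. The segment from a minimizer of $f$ to $x$ shows that $T_tf(x)=\conv f(x)$ for large $t$.

The set $K_t(c)=\{T_tf<c\}$ consists of the points that can be reached from $\{f<c\}$ within $\{f<c+t\}\cap\{\conv f<c\}$. As $\conv(T_tf)=\conv f$, the set $\{T_sT_tf<c\}$ consists of the points that can be reached from $K_t(c)$ within $K_t(c+s)\cap\{\conv f<c\}$. By concatenation of paths, these points lie in $K_{s+t}(c)$. Conversely, a path that certifies membership of $K_{s+t}(c)$ starts in $K_t(c)$ and stays in $K_t(c+s)\cap\{\conv f<c\}$. Hence, $(T_t)$ is an order-preserving semiflow that converges to the convex envelope.

Now let $n=2$, $f\in\Ly_0$ and $c>0$. Then $K_t(c)$ is a single component of the intersection of two simply connected planar domains. It contains the inside of each of its Jordan curves, so it is simply connected and thus acyclic. Therefore, $T_tf$ is $t$-invex for all $t$.
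\end{example}

\begin{example}[Curve shortening]
For $n=2$ and $t>0$, the time-$t$ map $T$ of $\partial_tu=|\nabla u|\,\mathrm{div}(\nabla u/|\nabla u|)$ is a filter (Section~\ref{app:pde}). It moves smooth level curves by their curvature~\cite{ES}. Under this motion, a closed embedded curve stays embedded until it shrinks to a point~\cite{GH,grayson87}. Hence, $TV$ is $t$-invex for all $V\in\Ly$. As $T$ fixes affine functions, $\phi$ would have to be the identity. Yet $T$ does not fix $x\mapsto x_2-\sin x_1$, whose level curves become strictly shorter per period.
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}
The convexity assumption in~\cite{JS} cannot be removed by evolving arbitrary Lyapunov functions along Vese's equation when $n\geq2$, or along any order-preserving semiflow towards the convex envelope when $n\geq3$. The obstruction lies in the topology of the sublevel sets and is independent of regularity.

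Our results do not exclude evolutions without a comparison principle, or evolutions that start from a well-chosen Lyapunov function for a given vector field. Two further questions remain open. First, Example~\ref{ex:plane} only preserves $t$-invexity. We do not know if a planar order-preserving semiflow can converge to the convex envelope while keeping Lyapunov functions $C^1$ and invex. Second, for $n\geq3$ we have not ruled out order-preserving homotopies to the convex envelope that are not semiflows. By Remark~\ref{rem:homotopy}, those that satisfy~\eqref{eq:between} must leave each value $V(x)$ unchanged for a positive time.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:insert}}\label{app:insert}
We use the disc theorem~\cite{palais}: two equally oriented smooth embeddings of the closed $n$-ball into a connected, oriented $n$-manifold without boundary differ by a compactly supported diffeomorphism. In particular, the closure of the complement of a smooth ball in $\Sn$ is a smooth ball, and the region between two strictly nested smooth balls is diffeomorphic to $\mathbb S^{n-1}\times[0,1]$.

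As $g-w$ is lower semicontinuous, there is a $\delta>0$ with $g>w+3\delta$ on $X_0\setminus\{\infty\}$. By cellularity, choose inductively smooth balls $D_0,D_1,\dots$ with $0\notin D_0$ and
\[
X_{j\delta}\subset\mathrm{int}(D_j),\qquad D_{j+1}\subset\mathrm{int}(D_j),\qquad D_j\subset\{g>(j+2)\delta\}\cup\{\infty\}.
\]
For all large $j$ we take the round ball $D_j=X_{(j-1/2)\delta}$. Using the product structures between the spheres $\partial D_j$ and matching collars, we obtain a $W\in\Ly_0$ with $\{W\geq(j+1)\delta\}\cup\{\infty\}=D_j$ for all $j$, and with $W=w+\frac32\delta$ outside a compact set. On $D_j\setminus D_{j+1}$ we have
\[
w<(j+1)\delta\leq W<(j+2)\delta<g.
\]
Outside $D_0$ we have $w=0$, and it remains to arrange $W\leq g$ there. The function $m(a)=\min\{g(x):W(x)=a\}$ is positive and lower semicontinuous on $(0,\delta]$, with $m(\delta)>\delta$. Hence, there is a smooth $\zeta$ with $\zeta(0)=0$, $\zeta'>0$ on $(0,\infty)$, $\zeta\leq m$ on $(0,\delta]$ and $\zeta(a)=a$ for $a\geq\delta$. Replace $W$ by $\zeta\circ W$.\hfill$\square$

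\subsection{The tube functions}\label{app:tubes}
Consider $u_\sigma$ from~\eqref{eq:tubes}. By the choice of $K'$, which we may enlarge, $K'>L'+2$ and $|y|<K'$ on $\{|y-b_\sigma|\leq r_\sigma\rho(s)\}$. Put $Y=(y-b_\sigma)/\rho(s)$ and, for $\eta>0$,
\[
v=u_\sigma+\eta\arctan\bigl((s-s_*)^2+|Y|^2\bigr),
\]
where $s_*=0$ in the low case and $s_*=-L'-2$ in the high case. Then $v\in\X$ is smooth, and $v\to u_\sigma$ uniformly as $\eta\to0$. We check that $(s_*,b_\sigma)$ is its only critical point.

In the low case, the derivative of $v$ in the direction $(0,y-b_\sigma)$ is positive for $y\neq b_\sigma$. This is because $q$ and $-h\theta_\sigma$ are nondecreasing in that direction, and the last term has positive derivative. On the axis $y=b_\sigma$ we have $v=\beta(|s|)+h(1-\kappa(s))+\eta\arctan(s^2)$, whose derivative has the sign of $s$.

In the high case, consider first the set $\{s>s_*,\ |Y|\leq r_\sigma\}$. There, $\beta(|y|)$ vanishes locally, and the derivative of $v$ with respect to $s$ at fixed $Y$ is positive. Near any other point $\theta_\sigma$ vanishes, so the derivative in the direction $(0,y-b_\sigma)$ is positive unless $y=b_\sigma$. The remaining points lie on the axis and have $s\leq s_*$. There, $\partial_sv<0$ unless $s=s_*$.

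\subsection{Solution operators are filters}\label{app:pde}
We use the following standard facts~\cite{GGIS,CIL}. They hold for~\eqref{eq:pde} with $H$ continuous and nondecreasing in its matrix argument, and for the level set equation of curve shortening. For $f\in\Lip$ there is a unique viscosity solution that grows at most linearly in $x$, locally uniformly in $t$. Sub- and supersolutions of such growth remain ordered if their initial values are separated by a Lipschitz function. Locally uniform limits of solutions are solutions.

Property (F-i), translation invariance, the semigroup property and the preservation of Lipschitz constants follow directly. Let $f$ be $\lambda$-Lipschitz. Mollifying $f$ at scale $\rho$ and adding affine functions of $t$ gives barriers, from which
\[
|T_tf-f|\leq2\lambda\rho+t\sup\{|H(p,X)|:|p|\leq\lambda,\ \|X\|\leq C_n\lambda/\rho\},
\]
with $C_n$ depending only on $n$. For $\rho=1$ this yields (F-iii), provided that $H(p,X)\to0$ as $(p,X)\to0$. For small $\rho$ it yields a modulus of continuity in $t$ that depends only on $\lambda$ and $H$. Property (F-ii) then follows from the Arzel\`a--Ascoli theorem, stability and uniqueness.

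\end{document}
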